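# Unrestricted ℓ₁₋₂-minimization with noisy Gaussian measurements: the critical value of λ

Claude

*Autonomous unpublished manuscript*

## Abstract

The unrestricted $\ell_{1-2}$-minimization model is NP-hard, and the DCA algorithm used for it is in general only known to approach critical points. We study this model for an $m\times n$ Gaussian matrix with $m/n\to\delta\in(0,1)$, Gaussian noise of fixed positive variance, and a signal whose entries have a limiting distribution and second moment. No bound on the sparsity is imposed. We find an explicit critical value $\lambda_c$, of order $\sqrt m$, for the parameter $\lambda$. With high probability, for all $\lambda$ between a fixed positive constant and $(1-\eta)\lambda_c$, the model has exactly one critical point. DCA with exactly solved subproblems then converges to it from every initial point, with a polynomial iteration bound. When $\lambda/\lambda_c$ tends to a finite limit greater than one, the global minimizer is unstable with high probability, and the expected number of local minimizers is $\exp((c+o(1))\sqrt m)$ with an explicit $c>0$.

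**Keywords:** compressed sensing, $\ell_{1-2}$-minimization, DCA algorithm, global minimizer, Kac–Rice formula

## 1 Introduction

Compressed sensing seeks a sparse vector $x_0\in R^n$ from measurements $y=Ax_0+e$, where $A\in R^{m\times n}$ and $m<n$. Minimizing the number of nonzero entries is intractable, so one usually minimizes $\|x\|_1$ instead [1]. A nonconvex alternative, which often performs better, is the $\ell_{1-2}$-minimization model [2]

$$\min_{x\in R^n}\ \|x\|_1-\|x\|_2\qquad s.t.\qquad Ax=y. \tag{1}$$

In computations it is replaced by the unrestricted model

$$\min_{x\in R^n}\ F(x)=\|x\|_1-\|x\|_2+\frac\lambda2\|Ax-y\|_2^2. \tag{2}$$

Xie [3] studied the error of a global minimizer of (2) under the restricted isometry property (RIP). The experiments in [3] use the difference of convex functions algorithm (DCA), and show that recovery improves with $\lambda$ and then levels off. This leaves two questions. Does DCA compute the global minimizer that the theory describes? And is anything lost by taking $\lambda$ very large?

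Problem (2) is NP-hard [4]. The convergence results for DCA [2] and for related methods [5] identify limit points as critical points. Hu, Wang and Yang [6] point out that convergence to a global minimizer is an open gap. They prove, under RIP, that two modified thresholding algorithms approach the signal up to a tolerance. For separable penalties, uniqueness of the critical point is known for sufficiently sparse signals under restricted strong convexity [7]. Nonrigorous replica calculations predict a transition for such penalties at the de Almeida–Thouless line [8].

We answer both questions for the Gaussian model of Assumption 1, in terms of the number $\lambda_c$ defined in (4). There are three contributions.

(i) For fixed $\lambda_0,\eta>0$, with high probability (2) has a single critical point for all $\lambda\in[\lambda_0,(1-\eta)\lambda_c]$ (Theorem 1). DCA with exact subproblems finds it in polynomially many iterations, and we compute the local rate (Theorem 3). RIP is not needed, and the signal may be too dense for $\ell_1$ recovery.

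(ii) If $\lambda/\lambda_c\to\alpha\in(0,\infty)$, we find the exact growth rate of the expected number of local minimizers. It is positive precisely when $\alpha>1$ (Theorem 2).

(iii) In the same regime, with high probability the global minimizer is stable under perturbations of $y$ if $\alpha<1$ and unstable if $\alpha>1$. The limiting recovery error does not depend on $\alpha$ (Theorem 4).

The proofs use the Kac–Rice formula. Its use to locate the transition to a trivial landscape comes from spin glass theory [9], as does the idea of also controlling approximate critical points [10]. It was developed for smooth empirical risks in [11, 12], with estimates up to factors $e^{o(m)}$. That precision neither gives uniqueness nor detects the present transition, for which we need precision $e^{o(\sqrt m)}$. Formally, $\lambda=\lambda_c$ is the de Almeida–Thouless condition for (2).

## 2 Preliminary

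We write $\|\cdot\|$ for the Euclidean or operator norm, $A_S$ for the columns of $A$ indexed by $S$, and $\mathrm{soft}(z,\kappa)=\mathrm{sign}(z)(|z|-\kappa)_+$. The constants $c,C>0$ do not depend on $m$ and may change from line to line. We always take $m$ large. A factor $m^{O(1)}$ lies between $m^{-C}$ and $m^C$. An event has *overwhelming probability* if, for every $C$, it fails with probability at most $e^{-C\sqrt m}$ for large $m$.

**Assumption 1** *We have $m/n\to\delta\in(0,1)$. The entries of $A$ are independent $N(0,1/m)$, and $e\sim N(0,\sigma^2I)$ is independent of $A$, with $\sigma>0$ fixed. The signal $x_0$ is deterministic. The empirical distribution of its entries converges, weakly and in second moment, to the law of a random variable $X$ with $EX^2<\infty$.*

This assumption holds throughout. Let $Z\sim N(0,1)$ be independent of $X$, and define $\tau,\kappa,r>0$ by

$$\begin{gathered}\Pr(|X+\tau Z|>\kappa)=\delta,\qquad \tau^2=\sigma^2+\delta^{-1}E(\mathrm{soft}(X+\tau Z,\kappa)-X)^2,\\ r^2=\delta^{-1}E\,\mathrm{soft}(X+\tau Z,\kappa)^2.\end{gathered}\tag{3}$$

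These are the state evolution equations of $\ell_1$-minimization [13]. The critical value is

$$\lambda_c=\frac{r\sqrt m}{\kappa^2}. \tag{4}$$

**Lemma 1** *System (3) has a unique solution.*

Proof: Put $\beta=1/\tau$ and $\vartheta=\kappa/\tau$. The first equation determines $\vartheta$ as a continuous nondecreasing function of $\beta\ge0$. By Gaussian integration by parts, the second becomes
$$\delta\sigma^2\beta^2+E\min\{(\beta X+Z)^2,\vartheta^2\}=1-\delta.$$
The left side is strictly increasing and unbounded. At $\beta=0$ it is smaller than $E[|Z|\min\{|Z|,\vartheta\}]=1-\delta$. $\square$

**Definition 1** *Put $\theta=\lambda(y-Ax)$ and $u=x/\|x\|$; if $x=0$, any $\|u\|\le1$ is allowed. The point $x$ is $h$-critical if*
$$s:=A^T\theta+u+h\in\partial\|x\|_1,$$
*and critical if this holds with $h=0$. Its active set is $S=\{j:|s_j|=1\}$. For $x\ne0$ we set*
$$B=mA_S^TA_S,\quad P=I-u_Su_S^T,\quad \mu=\frac m{\lambda\|x\|},\quad H=\frac\lambda m(B-\mu P). \tag{5}$$
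*The point is regular if $S=\mathrm{supp}(x)$ and $\det H\ne0$.*

The matrix $H$ is the Hessian of the smooth part of $F$ on $R^S$. We put $\|B^{-1}\|=\infty$ if $B$ is singular.

### 2.1 Wishart matrices

For $\mu>0$ let
$$I_\mu(t)=\sup_{\beta\in R}\{t\beta-2\sqrt\mu\,|\sinh\beta|\}.$$
This function is convex and nonnegative, and it vanishes exactly for $|t|\le2\sqrt\mu$. For $t>0$ let $\pi_t$ be the measure with density $\sqrt{(4\xi-t^2)_+}/(2\pi\xi)$ on $(0,\infty)$. It satisfies

$$\int\frac{\pi_t(d\xi)}{\xi-z}=\frac2{t+\sqrt{t^2-4z}}\qquad(z\le t^2/4). \tag{6}$$

**Lemma 2** *Let $G$ be an $m\times k$ standard Gaussian matrix with $k\le Cm$. Let $W=G^TG$ have eigenvalues $\xi_1\le\dots\le\xi_k$, and put $K=m-k$, $t=K/\sqrt m$.*

*(a) For complex $\zeta$ and $\nu>0$, $\ \|\det(W-\zeta)\|_{L^2}\le(m+1)!\,\nu^{-K}\exp(\nu+k|\zeta|/\nu)$.*

*(b) If $|t|,\mu,1/\mu$ and $m|\zeta-\mu|$ are bounded, then*
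$$\|\det(W-\zeta)\|_{L^2}\le m^{O(1)}m!\,(m\mu)^{-K/2}e^{-\sqrt mI_\mu(t)}.$$

*(c) If $K\ge1$ and $0<\epsilon\le1/5$, then $\Pr(\xi_1\le\epsilon^2t^2)\le m^{O(1)}(3\epsilon)^K$.*

*(d) Let $t$ stay in a compact subset of $(0,\infty)$, and fix $\eta>0$. Then $\Pr(\xi_1\le(1-\eta)t^2/4)\le e^{-c\sqrt m}$. If $f$ is continuous on $[0,\infty)$ and $\xi f(\xi)$ has a finite limit at infinity, then with overwhelming probability*
$$\Big|m^{-1/2}\sum_if(\xi_i)-\int f\,d\pi_t\Big|\le\eta.$$

Proof: (a) A principal minor of $W$ of size $j\le m$ is a product of independent variables $\chi^2_m,\dots,\chi^2_{m-j+1}$. Its $L^2$ norm is therefore at most $(m+1)!/(m-j)!$. Larger minors vanish. Expand the determinant in principal minors, and use $\binom ki\le k^i/i!$ and $1/(K+i)!\le e^\nu\nu^{-K-i}$.

(b) We use a generating function of the kind studied by Kösters [14]. Let
$$D_{m,k}=\det\begin{pmatrix}\sqrt\zeta I&G\\G^T&\sqrt\zeta I\end{pmatrix}=(\sqrt\zeta)^{K}\det(\zeta-W).$$
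Only fixed points and transpositions contribute to its expectation. Hence
$$\sum_{i,j}ED_{i,j}\frac{z_1^iz_2^j}{i!j!}=\exp\big(\sqrt\zeta(z_1+z_2)-z_1z_2\big).$$

In the permutation expansion of $D_{m,k}$, write $G_{ij}^2=1+(G_{ij}^2-1)$. Group the terms by their undirected cycles of length at least four and their factors $G_{ij}^2-1$. Different groups are orthogonal in $L^2$. A group with $c_1$ cycles and $c_2$ such factors, which together cover $l$ rows and $l$ columns, has squared norm $4^{c_1}2^{c_2}|ED_{m-l,k-l}|^2$.

Each group arises as the union of $2^{c_1}$ ordered pairs of perfect matchings. So, for given rows and columns, the numbers $4^{c_1}2^{c_2}$ sum to $l!\sum_{\pi\in S_l}2^{\mathrm{cycles}(\pi)}=l!(l+1)!$. Thus
$$\frac{E|D_{m,k}|^2}{m!k!}=\sum_l(l+1)\frac{|ED_{m-l,k-l}|^2}{(m-l)!(k-l)!}.$$
Let $Z_1,Z_2$ be independent standard complex Gaussians. For $z_1,z_2>0$ with $z_1z_2<1$, orthogonality of monomials and a Gaussian integration give

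$$\begin{aligned}\sum_{i,j}E|D_{i,j}|^2\frac{z_1^iz_2^j}{i!j!}&=\frac{E\big|\exp(\sqrt{\zeta z_1}Z_1+\sqrt{\zeta z_2}Z_2-\sqrt{z_1z_2}Z_1Z_2)\big|^2}{(1-z_1z_2)^2}\\&=\frac1{(1-z_1z_2)^3}\exp\frac{(z_1+z_2)|\zeta|-2z_1z_2\,\mathrm{Re}\,\zeta}{1-z_1z_2}.\end{aligned}\tag{7}$$

Each term is at most the sum. For bounded $\beta$, take $z_1=e^{2\beta-\epsilon}$, $z_2=e^{-2\beta-\epsilon}$ and $\epsilon=m^{-1}+\sqrt{\mu/m}\,|\sinh\beta|$. The exponent in (7) is at most $2\mu\sinh^2\beta/\epsilon+O(1)$. Since $k!=m!\,m^{-K}e^{O(1)}$, we obtain
$$E|\det(W-\zeta)|^2\le m^{O(1)}m!^2(m\mu)^{-K}\exp\big(-2\beta K+4\sqrt{m\mu}\,|\sinh\beta|\big).$$
Optimizing over $\beta$ proves (b).

(c) Integrate out $k-1$ variables in the joint eigenvalue density, as in [15]. The mean density of eigenvalues at $\xi$ is

$$\frac{\sqrt\pi\,\xi^{(K-1)/2}e^{-\xi/2}}{2^{(m+k-1)/2}\Gamma(\frac m2)\Gamma(\frac k2)}E|\det(W'-\xi)|\le m^{O(1)}\frac{(m\xi)^{K/2}}{m!\sqrt\xi}E|\det(W'-\xi)|, \tag{8}$$

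where $W'$ has parameters $(m-1,k-1)$. Apply (a) with $\nu=K$ and integrate over $\xi\le\epsilon^2t^2$. Since $e^{1+\epsilon^2}<3$, this gives (c).

(d) For the first claim, use (c) below $t^2/25$, and use (8) with (b) above $t^2/25$.

For the second, fix $z>0$ and put $T=\sum(\xi_i+z)^{-1}$ and $\psi(\beta)=\log Ee^{\beta T}$. On the convex set of ordered eigenvalues, the joint density is proportional to $\prod\xi_i^{(K-1)/2}e^{-\xi_i/2}\prod_{i<j}(\xi_j-\xi_i)$. Tilt it by $e^{\beta T}$ with $\beta$ bounded. The result is $e^{-V}$ with $\nabla^2V\succeq\mathrm{diag}(K/(4\xi_i^2))$. The Brascamp–Lieb inequality [16], $\mathrm{Var}\,T\le E\langle\nabla T,(\nabla^2V)^{-1}\nabla T\rangle$, gives
$$0\le\psi''\le4\psi'/(Kz).$$
Integration by parts against the vector field $(\xi_i/(\xi_i+z))_i$ gives
$$E\Big[zT^2+(K-1+z)T+z\sum(\xi_i+z)^{-2}\Big]=k.$$
So $ET=O(\sqrt m)$, $\mathrm{Var}\,T=O(1)$, and $ET/\sqrt m=2/(t+\sqrt{t^2+4z})+o(1)$. Also $\psi(\beta)=\beta ET+o(\sqrt m)$ for every fixed $\beta$.

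Chernoff's bound and (6) now prove the claim for $f=(\xi+z)^{-1}$. The general case follows because the functions $(1+\xi)/(\xi+z)$ span a dense subspace of $C[0,\infty]$. $\square$

### 2.2 Bounds on critical points

**Lemma 3** *Fix $\lambda_0>0$. There are $c_0>0$ and an event $\mathcal G$ of probability at least $1-e^{-cm}$ on which $\|A\|\le C$ and the following hold for all $\lambda\ge\lambda_0$.*

*(a) If $\theta=\lambda(y-Ax)$ and $\mathrm{dist}(A^T\theta,\partial\|x\|_1)\le2$, then $\|x\|$ and $\|\theta\|$ lie in $[2c_0\sqrt m,\sqrt m/(2c_0)]$.*

*(b) For $\|h\|\le1$, the function $F-\langle h,\cdot\rangle$ is coercive. If all $h$-critical points are regular, which holds for almost every such $h$, then $\sum\mathrm{sign}\det H=1$, the sum being over these points.*

*If $\lambda_0$ is a sufficiently large constant, one can take $\Pr(\mathcal G^c)\le6^{-n}$.*

Proof: Require first that $\|A\|\le C$, that $\|y\|\le C\sqrt m$, and that the least singular value of $A^T$ is at least $c$. Require also, for all $|S|\le m/2$, that the least singular value of $A_S$ is at least $c$ and that $\mathrm{dist}(y,\mathrm{range}\,A_S)\ge c\sqrt m$. By Gaussian tail and small-ball bounds and Lemma 2(c), suitable constants make the total failure probability at most $6^{-n}$.

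Finally, require
$$\mathrm{dist}(A^Ty,[-1/\lambda_0,1/\lambda_0]^n)\ge c\sqrt m.$$
For large $\lambda_0$ this follows from the previous conditions. For any $\lambda_0$ it has probability at least $1-e^{-cm}$, because given $y$ the vector $A^Ty$ is Gaussian with covariance at least $c\|y\|^2I/m$.

Separating the $\lfloor m/2\rfloor$ largest entries of a vector from the rest gives

$$\|x\|\le C(\|Ax\|+\|x\|_1/\sqrt m)\qquad(x\in R^n). \tag{9}$$

(a) We have $\|A^T\theta\|\le\sqrt n+2$, so $\|\theta\|$ and $\|Ax\|$ are $O(\sqrt m)$. Also $\|x\|_1\le\langle\theta,Ax\rangle+2\|x\|$, so (9) gives $\|x\|=O(\sqrt m)$. The last requirement and $A^TAx=A^Ty-A^T\theta/\lambda$ give $\|x\|\ge c\sqrt m$. If $x$ has more than $m/2$ nonzero entries, then $\|A^T\theta\|\ge\sqrt{m/2}-2$. Otherwise $\|\theta\|\ge c\lambda_0\sqrt m$.

(b) Coercivity follows from (9). For $z\in R^n$ put $x=\mathrm{soft}(z,1)$ and
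$$\mathcal N(z)=z-x-x/\max\{1,\|x\|\}-h+\lambda A^T(Ax-y).$$
By (a), the zeros of $\mathcal N$ correspond to the $h$-critical points. At a regular one, the Jacobian determinant is $\det H$. By (9), both $\langle\mathcal N(z),x\rangle$ and $\langle z,x\rangle$ are positive for large $z$. The linear homotopy to the identity therefore shows that $\mathcal N$ has Brouwer degree one. Regularity for almost every $h$ follows from Sard's theorem on each smooth piece, since the boundaries of the pieces have null images. $\square$

We decrease $c_0$, if necessary, so that $r$ and $\tau/\kappa$ lie in $(2c_0,1/(2c_0))$.

### 2.3 The Kac–Rice formula

In this subsection $\lambda_0\le\lambda\le C\sqrt m$. Fix a nonempty set $S$ and signs $s_S$, and put $k=|S|$, $K=m-k$, $t=K/\sqrt m$. For $x$ supported on $S$, consider
$$\mathcal R(x_S,s_{\overline S},\theta)=(s-u-A^T\theta,\ Ax-y+\theta/\lambda).$$
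This is a smooth Gaussian field, nondegenerate at each point with $x\neq0$ and $\theta\ne0$.

We use two standard facts about such fields [17, Theorems 6.2 and 6.4, Propositions 6.5 and 6.11]. First, almost surely no zero is singular or lies on a given hyperplane. Second, the expected weighted number of solutions of $\mathcal R=z$ is
$$\int p_{\mathcal R}(z)\,E\big[|\det D\mathcal R|\cdot\text{weight}\ \big|\ \mathcal R=z\big],$$
where $p_{\mathcal R}$ is the density of $\mathcal R$ at the point of integration. Here $|\det D\mathcal R|=\lambda^{-m}|\det H|$.

A critical point with $\theta=0$ has at most one nonzero entry and satisfies $Ax=y$, which has probability zero. So almost surely all nonzero critical points are regular. With $1/\|x\|$ as an extra unknown, Bézout's theorem allows at most $4\cdot2^k$ of them for each $(S,s_S)$. Hence there are at most $4\cdot5^n+1$ critical points.

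The global minimizer $x_\lambda$ is almost surely unique. Indeed, the minimum of $F$ over any fixed ball is locally Lipschitz in $(A,y)$. Wherever it is differentiable, its gradient $(-\theta x^T,\theta)$ determines the minimizer.

A *configuration* is a tuple $(S,x,s,\theta,A)$ with $\mathrm{supp}(x)\subset S$, $s_S\in\{\pm1\}^S$ and

$$s_jx_j\ge-\epsilon\ \ (j\in S),\qquad|s_j|\le1+\epsilon\ \ (j\notin S),\qquad c_0\le\frac{\|x\|}{\sqrt m},\frac{\|\theta\|}{\sqrt m}\le\frac1{c_0}. \tag{10}$$

For $\epsilon=0$ and $h=0$, define a measure on configurations by

$$dM_\lambda=p_{\mathcal R}(h,0)\,\lambda^{-m}|\det H|\;dx_S\,ds_{\overline S}\,d\theta\;\Pr(dA\mid\mathcal R=(h,0)), \tag{11}$$

summed over $(S,s_S)$. Then $M_\lambda(\mathcal E)$ is the expected number of critical points whose configuration lies in $\mathcal E$.

We also need an enlarged measure $\widetilde M$. For it we take $\epsilon=m^{-3}$, replace $\det H$ by $\det(H+im^{-2})$, and allow any $h=h(S,s_S)$ with $\|h\|\le m^{-6}$. All bounds below are uniform in $h$. For $h=0$ we have $M_\lambda\le\widetilde M$. A set is *negligible* if its $\widetilde M$-measure is $O(e^{-\sqrt m})$.

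Put $w=x-x_0$, $v=s-u-h$, and
$$a^2=\sigma^2+\frac{\|w\|^2}m,\quad b=\frac{\|\theta\|}{\sqrt m},\quad r_x=\frac{\|x\|}{\sqrt m},\quad d=\frac b\lambda+\frac{\langle v,w\rangle}{mb},\quad\nu=\frac{mb}{a\lambda},\quad\omega=\frac{a\sqrt m}{br_x}.$$
Then $\nu\omega=m\mu$, $\ c\sqrt m\le\omega\le C\sqrt m$, and $\nu\ge c\sqrt m$.

**Lemma 4** *Under the conditional law in (11),*
$$B=\Sigma^{1/2}W\Sigma^{1/2}+v_Sv_S^T/b^2,\qquad\Sigma=I-w_Sw_S^T/(ma^2), \tag{12}$$
*where $W$ is a Wishart matrix with parameters $(m-1,k)$. After integrating out the direction of $\theta$,*
$$dM_\lambda=m^{O(1)}\,\frac{e^{\omega k/m-\nu}\nu^K}{m!}\,|\det(B-\mu P)|\;d\Lambda\,\Pr(dW), \tag{13}$$
*where, with $\varphi$ the standard Gaussian density on $R^n$,*
$$d\Lambda=\varphi\Big(\frac wa+\frac vb\Big)a^{-k}b^{k-n}\exp\Big(-\frac{\omega k}m-\frac m2\Big(\frac d\sigma-\frac\sigma a\Big)^2\Big)dx_S\,ds_{\overline S}\,db.$$
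*The same holds for $\widetilde M$ with $\det(B-\mu P+i/(m\lambda))$.*

Proof: Rotate $R^m$ so that $\theta$ points along the first axis. The conditioning fixes the first row of $A$ as $v^T/\|\theta\|$ and fixes $e_1=\sqrt m\,d$. On each other row it imposes $(Aw)_i=e_i$. This gives (12) and

$$p_{\mathcal R}(h,0)=(2\pi b^2)^{-n/2}(2\pi a^2)^{-(m-1)/2}(2\pi\sigma^2)^{-1/2}\exp\Big(-\frac{\|v\|^2}{2b^2}-\frac{md^2}{2\sigma^2}\Big). \tag{14}$$

Expanding the squares shows that
$$\frac{\|v\|^2}{b^2}+\frac{md^2}{\sigma^2}=\Big\|\frac wa+\frac vb\Big\|^2-m+2\nu+m\Big(\frac d\sigma-\frac\sigma a\Big)^2.$$
Polar coordinates turn $d\theta$ into $m^{O(1)}(2\pi e)^{m/2}b^m\,db$. Finally, $\lambda^{-m}\det H=\lambda^{-K}m^{-k}\det(B-\mu P)$, and Stirling's formula gives $(b/a)^K\lambda^{-K}m^{-k}e^m=m^{O(1)}\nu^K/m!$. $\square$

Using $m-1$ in place of $m$ in Lemma 2 changes only polynomial factors and terms $o(1)$ in what follows.

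**Lemma 5** *Let $B$ be given by (12).*

*(a) $\det B\ge c\det W$. If $K\ge1$, then $\|B^{-1}\|\le1/\xi_1+C/\chi$, where $\chi$ has law $\chi_K^2$.*

*(b) $|\det(B-\mu P+i/(m\lambda))|\le m^{O(1)}|\det(W-\mu+i/(m\lambda))|$.*

*(c) Fix $0<z'<z$ and let $|t|\le C$. With overwhelming probability, $B-zP\succeq0$ implies $t\ge2\sqrt z-o(1)$ and*
$$\frac1{\sqrt m}\log\frac{\det(B-\zeta P)}{\det B}=-\int_0^\zeta\frac{2\,d\xi}{t+\sqrt{t^2-4\xi}}+o(1)\qquad(0\le\zeta\le z'). \tag{15}$$

Proof: We have $B\succeq\Sigma^{1/2}W\Sigma^{1/2}$ and $\Sigma^{-1}=I+w'w'^T$ with $\|w'\|\le C$. So $\det B\ge c\det W$ and $\|B^{-1}\|\le\|W^{-1}\|+w'^TW^{-1}w'$. The last term has the law of $\|w'\|^2/\chi_K^2$. This proves (a).

After multiplication by $\Sigma^{-1/2}$ on both sides, the first matrix in (b) differs from the second by a matrix of rank at most three and polynomially bounded norm. The inverse of the second has norm at most $m\lambda$. This proves (b).

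In the same way, for every real $\zeta$, the numbers of negative eigenvalues of $B-\zeta P$ and $W-\zeta$ differ by at most three. Suppose $t\le2\sqrt z-\eta$ for a small fixed $\eta>0$. Delete columns until $t=2\sqrt z-\eta+o(1)$. By Lemma 2(d) and interlacing, $W$ has more than three eigenvalues below $z$ with overwhelming probability. This proves the first part of (c).

The ratio in (15) is $\prod(1-\zeta/\xi_i')$, where the $\xi_i'\in[z,\infty]$ are the reciprocals of the eigenvalues of $B^{-1}P$. Their counting function is within three of that of the $\xi_i$. Apply Lemma 2(d) to the bounded monotone function $\log(1-\zeta/\max\{\xi,z\})$, and use (6). Monotonicity in $\zeta$ makes the estimate uniform. $\square$

**Lemma 6** *Let $\lambda\ge\lambda_0$ and $\lambda/\lambda_c\to\alpha\in[0,\infty)$.*

*(a) The total mass of $\Lambda$ is at most $m^{O(1)}$, and*
$$\widetilde M(\mathcal E)\le m^{O(1)}\int U\,\Pr{}_W(\mathcal E)^{1/2}\,d\Lambda. \tag{16}$$
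*Here the weight $U$ satisfies $U\le e^{C\sqrt m}$ and $U\le e^{C\nu-|K|}$. If $K\le\nu/2$, then also $U\le e^{C\sqrt m-\nu/8}$.*

*(b) If $\lambda\to\infty$, then outside a negligible set*
$$(a,\ a/b,\ r_x,\ d)=(\tau,\ \kappa,\ r,\ \sigma^2/\tau)+o(1). \tag{17}$$

*(c) Let $\alpha>0$, $q=\kappa/r$ and $p=q/\alpha$. Outside a negligible set, $|t|\le C$, $\ (\nu/\sqrt m,\omega/\sqrt m,\mu)=(p,q,pq)+o(1)$, and*
$$U\le e^{\sqrt m(\Psi(t)+o(1))},\qquad\Psi(t)=q-p-\frac t2\log\alpha-I_{pq}(t). \tag{18}$$
*The exceptional event of Lemma 5(c) is also negligible.*

Proof: (a) Take
$$U=e^{\omega k/m-\nu}\nu^K\|\det(W-\mu+i/(m\lambda))\|_{L^2}/m!.$$
Then (16) follows from Lemmas 4 and 5(b) and the Cauchy–Schwarz inequality. The three bounds on $U$ follow from Lemma 2(a), with its free parameter equal to $\nu$, $e^{\mathrm{sign}K}\nu$ and $\nu/2$ respectively.

Divide the range of $(a,b,r_x)$ into polynomially many cubes of side $m^{-3}$. On a cube with center $(\bar a,\bar b,\bar r)$, put $\bar\omega=\bar a\sqrt m/(\bar b\bar r)$ and define $g\in R^n$ by

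$$x_0+\bar ag=(1-\bar\omega/m)\,x+(\bar a/\bar b)\,s. \tag{19}$$

Then $\|g-w/a-v/b\|=O(m^{-5/2})$. The Jacobian of $(x_S,s_{\overline S})\mapsto g$ is $(1-\bar\omega/m)^k\bar a^{-k}\bar b^{k-n}$. So $d\Lambda\le C\varphi(g)\,dg\,db$ on each piece $(S,s_S)$.

For each coordinate, the three alternatives in (10) map onto three intervals. These cover the line and overlap in a set of length $O(m^{-3})$. Let $J$ be the number of coordinates of $g$ in the overlaps. Then $g$ has at most $2^J$ preimages, and $E4^J\le(1+Cm^{-3})^n\le C$ for standard Gaussian $g$. This bounds the mass of $\Lambda$.

(b) Since $\nu=o(m)$, the set $|K|>\eta m$ is negligible for each fixed $\eta>0$, by (a).

Every preimage of $g$ has $x$ within $O(1)$ of $x^\circ=\mathrm{soft}(x_0+\bar ag,\bar a/\bar b)$, and has $k$ within $J$ of $\|x^\circ\|_0$. Apply Gaussian concentration to $\|x^\circ\|$ and $\|x^\circ-x_0\|$, Hoeffding's inequality to $\|x^\circ\|_0$, and Markov's inequality to $4^J$. Outside a set of $\Lambda$-measure $e^{-cm}$, the inequality $|K|\le\eta m$ then forces $(\bar a,\bar a/\bar b,\bar r)$ to solve (3) up to $O(\eta)$.

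By compactness and Lemma 1, this triple tends to $(\tau,\kappa,r)$ as $\eta\to0$. The last factor in the density of $\Lambda$ shows that $|d-\sigma^2/a|>\eta$ also has $\Lambda$-measure at most $e^{-cm}$. Since $U\le e^{C\sqrt m}$, all these exceptional sets are negligible. Now let $\eta\to0$ slowly.

(c) Here $\nu=O(\sqrt m)$, so (a) makes $|t|>C$ negligible for large $C$. The limits follow from (17), and (18) follows from Lemma 2(b). The last claim follows from (16) and $U\le e^{C\sqrt m}$. $\square$

## 3 Main results

We first show that below $\lambda_c$ the global minimizer is the only critical point.

**Theorem 1** *Suppose Assumption 1 holds, and fix $\lambda_0>0$ and $\eta\in(0,1)$. With probability at least $1-e^{-c\sqrt m}$, the following holds simultaneously for all $\lambda\in[\lambda_0,(1-\eta)\lambda_c]$. The function $F$ has exactly one critical point, its global minimizer $x_\lambda$. Moreover, every $h$-critical point $x$ with $\|h\|<m^{-9}$ satisfies*
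$$F(x)-F(x_\lambda)\le C\sqrt m\,\|h\|^2. \tag{20}$$

Proof: **Step 1.** Put $\rho(\alpha)=4\alpha/(1+\alpha)^2$. We claim that if $\lambda/\lambda_c\to\alpha\in[0,1)$ and $\rho_0>\rho(\alpha)$, then

$$\widetilde M\big(\mu\|B^{-1}\|\ge\rho_0\big)\le e^{-c\sqrt m}. \tag{21}$$

Let $\alpha>0$ and $\beta_0=-\frac12\log\alpha>0$. The function $2\sqrt{pq}\,|\sinh\beta|$ is convex, and it is differentiable at $\beta_0$. By Legendre duality,
$$\max\Psi=q-p+2\sqrt{pq}\sinh\beta_0=0,$$
and the maximum is attained only at $t=2\sqrt{pq}\cosh\beta_0=p+q$. By Lemma 6, the set where $t$ lies outside a fixed neighborhood of $p+q$ has measure at most $e^{-c\sqrt m}$.

Inside the neighborhood, $U\le e^{o(\sqrt m)}$. Note that $4pq/(p+q)^2=\rho(\alpha)$. If the neighborhood is small, Lemmas 2(d) and 5(a) therefore give $\Pr_W(\mu\|B^{-1}\|\ge\rho_0)\le e^{-c\sqrt m}$. Now (16) proves (21).

Let $\alpha=0$. Then $\nu/\sqrt m\to\infty$ uniformly, so $K\le\nu/2$ is negligible. For $K>\nu/2$, Lemmas 2(c) and 5(a) show that, with probability at least $1-e^{-c\nu}$,
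$$\mu\|B^{-1}\|\le C\mu m/K^2\le C\omega/\nu=o(1).$$
Since $U\le e^{C\sqrt m}$, (21) follows again.

Now fix $\rho(1-\eta)<\rho_0<\rho_1<1$. Then (21) holds with a single $c$ for all $\lambda$ in the interval of the theorem. Otherwise a subsequence of counterexamples with $\lambda/\lambda_c$ convergent would contradict the claim.

**Step 2.** We pass to approximate critical points. Fix $\lambda$. For each $(S,s_S)$, define $\Phi(x)=s_S-u_S-A_S^T\theta$ on $R^S$, where $\theta=\lambda(y-Ax)$. Its derivative is $H(x)$. Complete $x$ to a tuple $(S,x,s,\theta,A)$ by setting $s_j=(A^T\theta)_j$ for $j\notin S$.

Let $\phi$ be the density of $N(0,m^{-14}I_k)$, and put
$$Y=\sum_{S,s_S}\int\phi(\Phi(x))\,|\det(H(x)+im^{-2})|\,dx.$$
The integral is over those $x$ for which $\|\Phi(x)\|\le m^{-6}$, $\ \mu\|B^{-1}\|\ge\rho_0$, and (10) holds with $\epsilon=m^{-3}$.

For fixed $x\neq0$, $\det H(x)$ is a nonzero polynomial in $A$, so it is nonzero almost everywhere. By the area formula and the Kac–Rice formula, $EY$ is at most an average over $h$ of the left side of (21). Hence $EY\le e^{-c\sqrt m}$.

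Suppose that $\mathcal G$ holds and that some $h$-critical point $x$ has $\|h\|\le m^{-8}$ and $\mu\|B^{-1}\|\ge\rho_1$. Take its active set and signs, write $H=H(x)$, and consider the ellipsoid
$$z^T(H^2+m^{-4})z\le2nm^{-14},\qquad z\in R^S.$$
On it we have
$$\|z\|=O(m^{-9/2}),\qquad\|Hz\|=O(m^{-13/2}),\qquad\|\Phi(x+z)-Hz\|\le2m^{-8}.$$
The coordinates $s_j$ change by $O(m^{-4})$. So $x+z$ lies in the domain of integration.

Furthermore, $\|\Phi(x+z)\|^2\le\|Hz\|^2+o(m^{-14})$. Since $\|H(x+z)-H\|\le\|z\|$, the determinant in $Y$ is $(1+o(1))\det(H^2+m^{-4})^{1/2}$. Integrating over the ellipsoid gives
$$Y\ge(1-o(1))\Pr(\chi_k^2\le2n)\ge1/3.$$
By Markov's inequality, such a point exists with probability at most $e^{-c\sqrt m}$.

Take a union bound over a grid of values of $\lambda$ with spacing $m^{-9}$. On $\mathcal G$, an $h$-critical point with $\|h\|<m^{-9}$ is $h'$-critical for the nearest grid value, with the same $s$ and with $\|h'\|\le m^{-8}$. Thus, with the required probability, for all $\lambda$ in the interval and all $\|h\|<m^{-9}$, every $h$-critical point satisfies

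$$H\succeq cm^{-1/2}I. \tag{22}$$

**Step 3.** Put $F_h=F-\langle h,\cdot\rangle$ for $\|h\|<m^{-9}$. At an $h$-critical point,
$$\|x+z\|_1-\|x\|_1-\langle s,z\rangle\ge\sum_{j\notin S}(1-|s_j|)|z_j|.$$
Together with Taylor's formula and (22), this gives

$$F_h(x+z)-F_h(x)\ge cm^{-1/2}\|z\|^2\quad\text{for all sufficiently small }z. \tag{23}$$

By (22) and Lemma 3(b), there is exactly one $h$-critical point for almost every $h$. If some $h$ had two, both would be strict local minimizers by (23). Then $F_{h'}$ would have two local minimizers for all $h'$ near $h$, a contradiction. So for every $h$ in the ball there is exactly one $h$-critical point $x(h)$. It is the global minimizer of $F_h$, and it is therefore continuous in $h$.

Let $V(h)=\min F_h$. By continuity and (23), for all $h'$ near $h$,
$$V(h')\ge V(h)-\langle h'-h,x(h)\rangle-C\sqrt m\,\|h'-h\|^2.$$
Thus the continuous function $V+C\sqrt m\|\cdot\|^2$ has a local supporting affine function at every point of the ball, so it is convex there. The last inequality therefore holds for all $h'$ in the ball. Taking $h'=0$ gives (20). $\square$

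The next theorem counts the local minimizers on both sides of $\lambda_c$.

**Theorem 2** *Suppose Assumption 1 holds and $\lambda/\lambda_c\to\alpha\in(0,\infty)$. Let $N$ be the number of local minimizers of (2). Then*
$$\lim_{m\to\infty}\frac{\log EN}{\sqrt m}=\begin{cases}0,&\alpha\le1,\\[4pt]\dfrac\kappa r\Big(1-\dfrac1\alpha-\dfrac{\log\alpha}{\sqrt\alpha}\Big)>0,&\alpha>1.\end{cases}$$

Proof: Since $\lambda\to\infty$, we may take $\lambda_0$ large. The event $\mathcal G^c$ then contributes at most $(4\cdot5^n+1)6^{-n}$ to $EN$. A regular critical point is a local minimizer exactly when $H\succ0$. Hence
$$M_\lambda(H\succ0)\le EN\le M_\lambda(H\succ0)+o(1).$$

By Lemmas 5(c) and 6, $H\succ0$ implies $t\ge2\sqrt{pq}-o(1)$ outside a negligible set. So the upper limit is at most $\max_{t\ge2\sqrt{pq}}\Psi(t)$. For $\alpha\le1$ this maximum is zero, and $N\ge1$ finishes the proof. For $\alpha>1$ it equals
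$$\Psi(2\sqrt{pq})=q-p-\sqrt{pq}\log\alpha,$$
which is the stated value. It is positive because $\sqrt\alpha-1/\sqrt\alpha>\log\alpha$.

For the lower bound, fix $2\sqrt{pq}<t_1<t_2$. Solve (3) with $\delta=m/n$ and with the empirical distribution of $x_0$, and write the solution as $(\bar a,\bar a/\bar b,\bar r)$. By the monotonicity in the proof of Lemma 1, it converges to $(\tau,\kappa,r)$. For $\epsilon=0$, equation (19) parametrizes $(S,x,s)$ by $g$, bijectively up to null sets. Restrict $b$ to $|b-\bar b|\le m^{-3}$.

For standard Gaussian $g$, the number $k$ is a sum of independent indicators with mean $m$ and variance of order $m$. By the central limit theorem, Chebyshev's inequality and Gaussian integration by parts, with probability at least $c$ we have
$$t\in[t_1,t_2],\qquad|a-\bar a|+|r_x-\bar r|=O(m^{-1/2}),\qquad\|g\|=O(\sqrt m),\qquad\langle g,w\rangle=\bar ak+O(\sqrt m).$$
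On this event, $w/a+v/b$ is within $O(m^{-1/2})$ of $g+(1/a-1/\bar a)w$. Hence
$$\log\varphi(w/a+v/b)=\log\varphi(g)-k(\bar a/a-1)+O(1).$$
The middle term cancels against $\log(\bar a/a)^k$ up to $O(1)$. Also $d=\sigma^2/a+O(m^{-1/2})$ and $\omega=\bar\omega+O(1)$. So $d\Lambda\ge c\,\varphi(g)\,dg\,db$ on this set, whose $\Lambda$-measure is therefore at least $cm^{-3}$.

Fix a point of this set. By Lemmas 2(d) and 5, with probability tending to one, $H\succ0$ and (15) holds at $\zeta=\mu$. Markov's inequality for $1/\det W$, a product of independent inverse chi-square variables, gives $\det B\ge m^{-C}m!/K!$ with probability tending to one. By (13),
$$\liminf\frac{\log EN}{\sqrt m}\ge\min_{t_1\le t\le t_2}\Big\{q-p+t\log\frac{ep}t-\int_0^{pq}\frac{2\,d\xi}{t+\sqrt{t^2-4\xi}}\Big\}.$$
Let $t_1,t_2\downarrow2\sqrt{pq}$. At $t=2\sqrt{pq}$ the integral equals $t(1-\log2)$, so the right side tends to $q-p-\sqrt{pq}\log\alpha$. $\square$

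**Remark 1** *Theorem 2 concerns the expectation of $N$. We do not prove that $N\ge2$ with high probability when $\alpha>1$. Theorem 4 shows that typical instances also change at $\lambda_c$, through a loss of stability.*

## 4 Selection of parameter λ

We now describe how $\lambda$ affects the DCA algorithm, the recovery error and the stability of the solution.

### 4.1 DCA algorithm

**Algorithm 1** ([2, 3]). Choose any $x^0$. For $j=0,1,\dots$, put $u^j=x^j/\|x^j\|$, or $u^j=0$ if $x^j=0$, and take
$$x^{j+1}\in\operatorname*{argmin}_x\Big\{\|x\|_1-\langle u^j,x\rangle+\frac\lambda2\|Ax-y\|^2\Big\}.$$
We assume that these convex subproblems are solved exactly.

**Theorem 3** *Suppose Assumption 1 holds.*

*(a) On the event of Theorem 1, for every $\lambda\in[\lambda_0,(1-\eta)\lambda_c]$ and every $x^0$, Algorithm 1 converges to the global minimizer $x_\lambda$. For $0<\epsilon<1$ we have $F(x^j)-F(x_\lambda)\le\epsilon$ whenever $j\ge m^{19}+C\log(1/\epsilon)$.*

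*(b) If $\lambda\ge\lambda_0$ and $\lambda/\lambda_c\to\alpha\in[0,1)$, the spectral radius of the derivative of the DCA map at $x_\lambda$ converges in probability to $4\alpha/(1+\alpha)^2$.*

Proof: (a) Every $x^j$ with $j\ge1$ satisfies the hypothesis of Lemma 3(a). In particular $0\le F(x^1)\le Cm$. The point $x^{j+1}$ is $h$-critical with $h=u^j-u^{j+1}$. Comparing $x^{j+1}$ with $x^j$ in the subproblem gives
$$F(x^j)-F(x^{j+1})\ge\|x^{j+1}\|-\langle u^j,x^{j+1}\rangle\ge c\sqrt m\,\|h\|^2.$$
So at most $Cm^{37/2}$ steps have $\|h\|\ge m^{-9}$. At every other step, (20) gives
$$F(x^{j+1})-F(x_\lambda)\le C\big(F(x^j)-F(x^{j+1})\big),$$
so the gap shrinks by the factor $C/(C+1)$. Convergence of the iterates follows from coercivity and uniqueness.

(b) With probability tending to one, $x_\lambda$ is regular and $B\succ0$. Near $x_\lambda$ the DCA step is then
$$x_S^{j+1}=(\lambda A_S^TA_S)^{-1}(\lambda A_S^Ty-s_S+u_S^j),\qquad x^{j+1}_{\overline S}=0.$$
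The spectral radius of its derivative is the largest eigenvalue $\hat\rho$ of $\mu B^{-1}P$. By (21), $\hat\rho\le\rho(\alpha)+o(1)$ in probability.

Let $\alpha>0$ and fix $\rho>0$. The inequality $\hat\rho\le\rho$ means $B-(\mu/\rho)P\succeq0$. By Lemma 5(c), this forces $t^2\ge4pq/\rho-o(1)$ outside a negligible set. Step 1 of Theorem 1 shows that $t\to p+q$ in probability. So $\Pr(\hat\rho\le\rho)\to0$ for every $\rho<\rho(\alpha)$. $\square$

We have not tried to optimize the exponent 19.

### 4.2 Effect of the size of parameter λ

We measure the stability of the global solution by
$$L=\sup\frac{\|Ax'-Ax_\lambda\|}{\|y'-y\|},$$
where the supremum is over all $y'\ne y$ and all global minimizers $x'$ of (2) with data $y'$. For a convex penalty one always has $L\le1$.

**Theorem 4** *Suppose Assumption 1 holds, $\lambda\to\infty$ and $\lambda/\lambda_c\to\alpha\in[0,\infty)$.*

*(a) With probability tending to one, every critical point satisfies $\|x-x_0\|^2/m=\tau^2-\sigma^2+o(1)$.*

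*(b) If $0<\alpha<1$, there are $C,c>0$ such that $\Pr(L\le C)\ge1-e^{-c\sqrt m}$.*

*(c) If $\alpha>1$, then for every $C$ there is $c>0$ such that $\Pr(L\le C)\le e^{-c\sqrt m}$.*

Proof: Part (a) follows from Lemma 3 and (17).

For (b) and (c), put
$$Q(z)=F(x_\lambda+z)-F(x_\lambda),\qquad\gamma=\inf_{Az\ne0}\frac{2Q(z)}{\lambda\|Az\|^2}.$$
We first show that

$$\frac1{2\gamma}\le L\le\frac2\gamma. \tag{24}$$

If $x_\lambda+z'$ is a minimizer for the data $y'$, then $z'$ minimizes $Q(\cdot)-\lambda\langle y'-y,A\,\cdot\rangle$. Comparison with $0$ gives the upper bound. For $\gamma'>\gamma$, choose $z$ with $Az\neq0$ and $Q(z)\le\gamma'\lambda\|Az\|^2/2$, and take $y'=y+\gamma'Az$. Comparison with $z$, together with $Q\ge0$, gives $\|Az'\|\ge\|Az\|/2$. This proves the lower bound.

Next we compare two values of the parameter. For $\beta>0$ put $\lambda_\beta=\lambda e^{-\beta}$. A configuration that is critical for $(\lambda,y)$ is also critical for $(\lambda_\beta,y_\beta)$, where $y_\beta=Ax+\theta/\lambda_\beta$. For $x=x_\lambda$, the increments of the new objective are
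$$Q(z)-\tfrac12(\lambda-\lambda_\beta)\|Az\|^2.$$
So $x_\lambda$ remains a global minimizer exactly when $\gamma\ge1-e^{-\beta}$.

The conditional law of $A$ in (11) does not depend on $\lambda$. By (11) and (14), with $d_\beta=d+(e^\beta-1)b/\lambda$,
$$\frac{dM_\lambda}{dM_{\lambda_\beta}}=\exp\Big(\frac{m(d_\beta^2-d^2)}{2\sigma^2}-\beta K\Big)\Big|\frac{\det(B-\mu P)}{\det(B-e^\beta\mu P)}\Big|.$$
By (17), the first term in the exponent is $\sqrt m\,(p(e^\beta-1)+o(1))$. Suppose $B-e^{2\beta}\mu P\succeq0$. Then (15) gives, outside a negligible set,

$$\frac1{\sqrt m}\log\frac{dM_\lambda}{dM_{\lambda_\beta}}=\int_0^\beta\Big(pe^{\xi}-\frac{t+\sqrt{t^2-4pqe^{\xi}}}2\Big)d\xi+o(1). \tag{25}$$

(c) Fix any $\beta>0$ with $e^\beta<\sqrt\alpha$, and suppose $\gamma\ge1-e^{-2\beta}$. Then $x_\lambda$ remains a global minimizer at both $\lambda_\beta$ and $\lambda_{2\beta}$. The latter implies $B-e^{2\beta}\mu P\succeq0$. By Lemma 5(c), $t/2\ge\sqrt{pq}=p\sqrt\alpha$ outside a negligible set. So (25) is at most $-\beta p(\sqrt\alpha-e^\beta)+o(1)$.

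The global minimizer is almost surely unique, so the set of globally minimizing configurations has $M_{\lambda_\beta}$-measure at most one. Therefore
$$\Pr(\gamma\ge1-e^{-2\beta})\le\Pr(\mathcal G^c)+O(e^{-\sqrt m})+e^{-c\sqrt m}.$$
Since $\beta$ can be arbitrarily small, (24) proves (c).

(b) Fix $\rho_0\in(\rho(\alpha),1)$. By (21), for small $\beta$ the condition $B-e^{2\beta}\mu P\succeq0$ holds outside a set of measure $e^{-c\sqrt m}$. The right side of (25) is at most $C\beta+o(1)$. Hence
$$\Pr(\gamma<1-e^{-\beta})\le e^{-c\sqrt m}+e^{C\beta\sqrt m}\,M_{\lambda_\beta}(x\text{ is not a global minimizer}).$$

For the parameter $\lambda_\beta$, let $N_-$ be the number of critical points with $\det H<0$. On $\mathcal G$, Lemma 3(b) shows that there are $1+2N_-$ critical points, so $2N_-$ of them are not global minimizers. Since $\det H<0$ implies $\mu\|B^{-1}\|>1$, the uniform form of (21) gives $E[N_-1_{\mathcal G}]\le e^{-c\sqrt m}$, with $c$ independent of $\beta$. With $\lambda_0$ large, the event $\mathcal G^c$ contributes at most $(4\cdot5^n+1)6^{-n}$. Taking $\beta$ small and using (24) proves (b). $\square$

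**Remark 2** *Theorems 3 and 4 suggest choosing $1\ll\lambda\ll\sqrt m$. In this range the error has already reached its limiting value, which agrees with the levelling off observed in [3]. DCA finds the global minimizer, and its local convergence factor tends to zero. Raising $\lambda$ to a multiple of $\lambda_c$ leaves the limiting error unchanged, but it slows DCA and, beyond $\lambda_c$, destroys stability.*

## 5 Conclusion

For Gaussian measurements in the proportional regime with a fixed positive noise level, the unrestricted $\ell_{1-2}$-minimization model has a transition at $\lambda_c=r\sqrt m/\kappa^2$. For $\lambda_0\le\lambda\le(1-\eta)\lambda_c$, with high probability it has a single critical point, and DCA solves it globally in polynomially many iterations. At any fixed multiple of $\lambda_c$ greater than one, its solution is unstable with high probability, and the expected number of local minimizers grows exponentially in $\sqrt m$ at an explicit rate. The typical number of local minimizers above $\lambda_c$ remains open.
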